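# Tensor Programs with Adversarial Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-Gaussian Master theorem of Golikov and Yang says that the law of the weights does not affect the limit of a Tensor Program. It assumes that the inputs are sampled independently of the weights. We let the inputs be chosen after the weights are revealed, through any fixed sequence of maximizations, minimizations and Gibbs averages over arbitrary subsets of a ball. The value of such a program remains universal. For bounded nonlinearities Lindeberg's condition suffices, and for sublinear ones a fourth moment does. At linear growth, which includes ReLU, universality fails for every non-Gaussian law with a fourth moment. We identify the obstruction exactly: the Gaussian worst case equals the worst case over inputs that drive no neuron to order $\sqrt n$. In particular, Gaussian weights give the smallest worst-case value.

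## 1 Introduction

Tensor Programs describe neural network computations as sequences of matrix products and coordinatewise maps. Yang's Master theorem [23] computes their infinite-width limits for Gaussian weights. Golikov and Yang [11] showed that other weight laws with the same mean and variance give the same limits.

Both theorems follow one run of the program, started independently of the weights. Many questions concern exponentially many runs at once. Examples are the worst perturbation of an input, the best low-rank adapter, and the set of all equilibria of a recurrent layer. An optimizer can exploit the particular matrix it faces, and its answer need not be computable by a program of bounded length. Can it detect the law of the weights?

We show that the answer depends on the growth of the nonlinearities.

- Below linear growth it cannot, for any fixed depth, weight sharing and alternation of optimizers (Theorem 2). The theorem of [11] is the case with no optimizer.
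- At linear growth a maximizer can detect the law, but only by putting a constant fraction of the energy on single neurons (Theorem 3).

## 2 Setup

For $x,y\in\mathbb R^n$ put $\langle x,y\rangle=n^{-1}\sum_\alpha x_\alpha y_\alpha$, $\|x\|=\langle x,x\rangle^{1/2}$ and $\|x\|_1=n^{-1}\sum_\alpha|x_\alpha|$. Let $\mathbb B=\{x:\|x\|\le1\}$. For matrices $\|\cdot\|$ is the operator norm, and $|\cdot|$ is always the unnormalized Euclidean norm.

A program has $n\times n$ matrices $A^1,\dots,A^L$, initial vectors $g^1,\dots,g^{M_0}$ and initial scalars $c^1,\dots,c^{M_0}$. For $M_0<m\le M$, line $m$ computes

$$x^m_\alpha=\phi^m(g^{<m}_\alpha,c^{<m}),\quad y^m_\alpha=\psi^m(g^{<m}_\alpha,c^{<m}),\quad g^m=A^{a_m}x^m,\quad c^m=\langle 1,y^m\rangle. \tag{1}$$

Here $A^a$ denotes one of the matrices or its transpose. The output is $\Psi=c^M$. Each line (1) amounts to two lines in the format of [11], and averaging a test function takes one more line. We write $G$ for independent matrices with iid $\mathcal N(0,1/n)$ entries.

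**Theorem 1** ([11]). *Suppose the initial vectors have iid Gaussian rows, and the initial scalars converge to constants almost surely and in all moments. Suppose the matrices are independent of each other and of the initial vectors, with iid centered entries of variance $1/n$ and $\sup_n\mathbb E|\sqrt nA^l_{11}|^p<\infty$ for all $p$. Suppose all nonlinearities are smooth, and they and all their derivatives are polynomially bounded. Then $\Psi$ converges in probability to the same constant as for $G$.*

**Chosen inputs.** We now leave $v=(g^1,\dots,g^k)$ free, where $k\le M_0$. For each $i\le k$, take a deterministic probability measure $\pi_i$ on $\mathbb B$ and a number $\beta_i\in[-\infty,\infty]$. Both may depend on $n$ arbitrarily. Define the *quantifier*

$$Q_iF=\frac1{n\beta_i}\log\int e^{n\beta_iF(g^i)}\,d\pi_i(g^i).$$

For $\beta_i=0$ this means $\int F\,d\pi_i$. For $\beta_i=\pm\infty$ it means the maximum or minimum over $\operatorname{supp}\pi_i$, which can be any nonempty closed subset of $\mathbb B$. The *value* of the program is

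$$V_n(A)=Q_1\cdots Q_k\Psi .$$

Let $\mathring V_n$ be a median of $V_n(G)$. A supremum over $v$ always ranges over $\prod_i\operatorname{supp}\pi_i$.

**Setup 1.** *1) The remaining initial vectors $z=(g^{k+1},\dots,g^{M_0})$ have iid rows with a fixed Gaussian law, independent of the matrices. 2) The initial scalars converge almost surely to constants $\mathring c^m$. 3) All $\phi^m,\psi^m$ are continuous. 4) All matrix entries are independent and centered, with variance $1/n$, and*

$$\ell_n:=\frac1n\sum_{l,\alpha,\gamma}\mathbb E\min\big(|A^l_{\alpha\gamma}|^2,|A^l_{\alpha\gamma}|^3\big)\to0 .$$

The last requirement is Lindeberg's condition. It holds whenever $\sqrt nA^l_{\alpha\gamma}$ has a fixed law of finite variance.

**Definition 1.** *Line $m$ is* tame *if, for every $\varepsilon>0$,*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_v\big(\|x^m1_{|x^m|>K}\|+\|y^m1_{|y^m|>K}\|_1\big)>\varepsilon\Big)=0 .$$

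**Theorem 2.** *Under Setup 1, suppose every line is tame for both $A$ and $G$. Then*

$$V_n(A)-\mathring V_n\to0\quad\text{in probability}.$$

Tameness can be checked line by line. Call a vector or scalar *passive* if it is computed without the chosen inputs.

**Lemma 1.** *If all earlier lines are tame, each of the following makes line $m$ tame.*

*(a) The functions $\phi^m,\psi^m$ are bounded.*

*(b) The norms $\|A^l\|$ are tight, and $\phi^m(g,c)=o(|g|)$ and $\psi^m(g,c)=o(|g|^2)$ as $|g|\to\infty$, locally uniformly in $c$.*

*(c) The passive part of the program satisfies the hypotheses of Theorem 1. Moreover, $|x^m_\alpha|+|y^m_\alpha|$ is bounded by a fixed polynomial in the passive scalars and the $\alpha$-th coordinates of the passive vectors.*

The proof is in Appendix A. Uniformly bounded fourth moments of $\sqrt nA^l_{\alpha\gamma}$ give the tightness in (b), by (8) below. By (c), Theorem 2 covers every program of Theorem 1, which is the case $k=0$.

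Lindeberg's condition is necessary when the entries are identically distributed at each width. Indeed, universality for the outputs $\langle1,f(A1)\rangle$, with $f$ bounded and continuous, forces the row sums to be asymptotically normal. Feller's converse then applies.

**Linear growth.** The next setting covers ReLU networks.

**Setup 2.** *Assume Setup 1, with every quantifier a maximum over $\mathbb B$. The variables $\sqrt nA^l_{\alpha\gamma}$ are copies of a fixed $\xi$ with $\mathbb E\xi^4<\infty$. Uniformly for $c,c'$ in bounded sets, the functions of each line satisfy*

$$|\phi(g,c)-\phi(g',c')|\le C\big(|g-g'|+(1+|g|)|c-c'|\big),$$

$$|\psi(g,c)-\psi(g',c')|\le C(1+|g|+|g'|)\big(|g-g'|+(1+|g|)|c-c'|\big).$$

*With the same uniformity, $\phi-\phi_\infty=o(|g|)$ and $\psi-\psi_\infty=o(|g|^2)$, where $\phi_\infty,\psi_\infty$ are positively homogeneous in $g$ of degrees one and two.*

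Let $V^\delta_n(A)$ be the maximum of $\Psi$ over inputs whose run satisfies $\max_{m,\alpha}|g^m_\alpha|\le\delta\sqrt n$. It is $-\infty$ if there are none.

**Theorem 3.** *Consider Setup 2.*

*(i) For every $\eta>0$ and all sufficiently small $\delta>0$, $\ \mathbb P(|V_n^\delta(A)-\mathring V_n|>\eta)\to0$.*

*(ii) Consequently, $V_n(A)\ge\mathring V_n-o_{\mathbb P}(1)$.*

*(iii) For every non-Gaussian $\xi$ there are a program and $\eta>0$ with $\mathbb P(V_n(A)\ge\mathring V_n+\eta)\to1$. In this program one $\phi^m$ is the identity, and all other functions are bounded and Lipschitz.*

Part (iii) shows that Theorem 2 does not extend from sublinear to linear growth.

## 3 Applications

**Robust fine-tuning.** Take a tanh perceptron whose input and hidden dimensions equal $n$. Use finitely many Gaussian data vectors, a Gaussian readout vector, and matrices as in Theorem 1. Train it on the square loss for a fixed number of SGD steps in $\mu$P [24]. Then add to each matrix an adapter $n^{-1}\sum_{j\le r}p_jq_j^\top$, with $r$ fixed and $p_j,q_j\in[-1,1]^n$. Finally, let an adversary move every coordinate of the data by at most $\varepsilon$.

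**Corollary 1.** *The minimum over adapters of the worst-case loss equals its Gaussian counterpart up to $o_{\mathbb P}(1)$.*

*Proof.* Training is a passive program, and it adds finitely many passive rank-one terms to each matrix [24]. In the final forward pass, every activation is a bounded vector or a passive vector plus a bounded one. Lemma 1(c) covers these lines and their inner products. Lemma 1(b) covers the loss, which depends only on scalars. ∎

**Attainable statistics.** Let $\mathcal C_n(A)\subset\mathbb R^M$ be the set of values taken by $(c^1,\dots,c^M)$ as $v$ varies.

**Corollary 2.** *Under the hypotheses of Theorem 2, the Hausdorff distance between $\mathcal C_n(A)$ and $\mathcal C_n(G)$ tends to zero in probability.*

*Proof.* With probability close to one, both sets lie in a fixed box. Apply Theorem 2 to $\min_v\min(1,|c-u|)$ for each $u$ in a fine finite net of the box. ∎

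For example, let $v\in[-1,1]^n$ and let one scalar be $\|v-\tanh(Av+z)\|^2$. The statistics attained by approximate equilibria are then universal, with no contraction or uniqueness assumption.

**ReLU networks.** Let $x^{\rm out}(u)$ be the last hidden layer of an untrained ReLU perceptron, residual network or recurrent network with input $u\in\mathbb R^n$. Theorem 3(ii) gives the following.

**Corollary 3.** *Among iid weight laws with mean zero, given variance and finite fourth moment, the Gaussian law asymptotically minimizes*

$$\max_{\|e\|\le\varepsilon}\|x^{\rm out}(z+e)-x^{\rm out}(z)\|^2 .$$

## 4 Proof of Theorem 2

**Why the earlier proof does not apply.** The proof in [11] differentiates the program with respect to the weights. Its estimates rely on cancellation in sums $\sum_\gamma A_{\alpha\gamma}x_\gamma$. A chosen input can align with row $\alpha$ and make this sum of order $\sqrt n$.

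**Our proof.** We add two players. One guesses all the vectors of the run, and the other penalizes wrong guesses. Their payoff is affine in the weights, so derivatives never pass through the layers. This gives a bound at each finite width.

**Proposition 1.** *Suppose all $\phi^m,\psi^m$ are bounded and Lipschitz, and the initial scalars are constants. With $\theta=2^{-M}$,*

$$\mathbb E\,|V_n(A)-\mathbb EV_n(G)|\le C\ell_n^{\theta/6}.$$

*The constant $C$ does not depend on $n$, the quantifiers or the entry laws.*

The operator norms need not be tight under Setup 1. We use instead

$$N=1+\max_a\sup_{\|x\|\le1}\|A^ax\|_1 .$$

By duality, $\|A^ax\|\le N\|x\|_\infty$ for every $a$.

**Lemma 2.** $\mathbb EN^2\le C$, *where $C$ depends only on $L$.*

We first deduce the theorem. Tameness and Lemma 2 show that $\sup_v\|x^m\|$, $\sup_v|c^m|$ and $\sup_v\|g^m\|_1$ are tight. Given $\varepsilon_m>0$, we can therefore find bounded Lipschitz $\tilde\phi^m,\tilde\psi^m$ such that

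$$\sup_v\big(\|x^m-\tilde\phi^m(g^{<m},c^{<m})\|+\|y^m-\tilde\psi^m(g^{<m},c^{<m})\|_1\big)\le\varepsilon_m$$

with probability at least $1-\varepsilon_m$, for large $n$ and for both $A$ and $G$. To construct them, clip $\phi^m,\psi^m$ at a level supplied by tameness. Then approximate uniformly on a large compact set. By Markov's inequality, this set contains all but a small fraction of the arguments.

Run the program with these functions and the initial scalars $\mathring c^m$. Put

$$e_m=\sup_v\sum_{j\le m}\big(\|g^j-\tilde g^j\|_1+|c^j-\tilde c^j|\big).$$

A bounded vector $u$ satisfies $\|u\|^2\le\|u\|_\infty\|u\|_1$. Hence, on the above events,

$$e_m\le e_{m-1}+N\big(\varepsilon_m+C_m(e_{m-1}+\sqrt{e_{m-1}})\big),\qquad e_{M_0}\to0,$$

where $C_m$ depends only on $\tilde\phi^m,\tilde\psi^m$.

Given $\varepsilon<1/4$, choose $\varepsilon_M,\varepsilon_{M-1},\dots$ in this order, so that $e_M\le\varepsilon$ with probability at least $1-\varepsilon$ for large $n$. Quantifiers are 1-Lipschitz in the supremum norm. By Proposition 1, each of $V_n(A)$ and $V_n(G)$ is then within $2\varepsilon$ of $\mathbb E\tilde V_n(G)$ with probability at least $1-2\varepsilon$. The median $\mathring V_n$ is within $2\varepsilon$ of the same number. This proves Theorem 2. ∎

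### 4.1 Proof of Proposition 1

Let $K\ge1$ bound the functions and their Lipschitz constants. Fix $\lambda\ge2K$.

**Step 1: guessing the run.** Take arbitrary vectors $h^m$ for $m>M_0$, and set $h^m=g^m$ for $m\le M_0$. Define $x^m(h)$ and $c^m(h)$ recursively by (1), using $h$ in place of $g$. They do not involve the matrices. Put

$$r(h)=\sum_{m>M_0}\|h^m-A^{a_m}x^m(h)\|_1 .$$

The errors $e_m=\sum_{j\le m}(\|h^j-g^j\|_1+|c^j(h)-c^j|)$ satisfy

$$e_m\le r+Ce_{m-1}+CN\sqrt{e_{m-1}} .$$

If $r\le1$, induction gives $e_m\le CN^2r^{2^{-m}}$. If $r\ge2K/\lambda$, then $|c^M(h)-\Psi|\le2K\le\lambda r$. So in all cases

$$|c^M(h)-\Psi|\le\lambda r(h)+CN^2\lambda^{-\theta}. \tag{2}$$

Restrict the entries of the guesses to $[-\lambda^2,\lambda^2]$. For vectors $w^m\in[-\lambda,\lambda]^n$, define

$$\mathcal L(v,h,w)=c^M(h)+\sum_{m>M_0}\langle w^m,\,h^m-A^{a_m}x^m(h)\rangle .$$

Then $\min_w\mathcal L=c^M(h)-\lambda r(h)$.

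One admissible guess is obtained by successively clipping $A^{a_m}x^m(h)$ to $[-\lambda^2,\lambda^2]$. Clipping moves a number $t$ by at most $t^2/\lambda^2$, so this guess has $r\le MK^2N^2/\lambda^2$. Apply (2) to all guesses for an upper bound, and to this guess for a lower bound. We obtain, for every $v$,

$$\big|\max_h\min_w\mathcal L-\Psi\big|\le CN^2\lambda^{-\theta}. \tag{3}$$

**Step 2: softening the quantifiers.** The function $\mathcal L$ is $CN\lambda^2$-Lipschitz in $(v,h,w)$, using $\|\cdot\|$ for $v,h$ and $\|\cdot\|_\infty$ for $w$. Applying a quantifier preserves this bound in the remaining variables. Partition each domain into at most $e^{Cn\log\lambda}$ cells of diameter $\lambda^{-3}$.

Consider a quantifier with $\lambda<\beta<\infty$, acting on a function $f$. Let its cells of positive mass have masses $p_j$ and representatives $u_j$. Put $f_j=f(u_j)+(n\beta)^{-1}\log p_j$. Up to an error $CN/\lambda$, the quantifier returns $(n\beta)^{-1}\log\sum_je^{n\beta f_j}$. Both this number and

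$$(n\lambda)^{-1}\log\sum_je^{n\lambda f_j}$$

are within $C\lambda^{-1}\log\lambda$ of $\max_jf_j$. We replace the quantifier by the displayed expression.

For $\beta=\infty$, use all cells that meet the domain and put $f_j=f(u_j)$. Treat $\beta<-\lambda$ symmetrically. Do the same for $\max_h$ and $\min_w$.

The result is a number $F(A)$, obtained from $\mathcal L$ by $k+2$ quantifiers with $|\beta|\le\lambda$ and deterministic finite reference measures. By (3),

$$|F(A)-V_n(A)|\le CN^2\lambda^{-\theta}. \tag{4}$$

**Step 3: exchanging the weights.** Let primes denote derivatives in one matrix entry. We have $|\mathcal L'|\le MK\lambda/n$ and $\mathcal L''=0$. If $\nu$ is the Gibbs probability measure of a quantifier $Q$, then

$$(Qf)'=\nu(f'),\qquad(Qf)''=\nu(f'')+n\beta\operatorname{Var}_\nu(f'),$$

$$(Qf)'''=\nu(f''')+3n\beta\operatorname{Cov}_\nu(f',f'')+(n\beta)^2\nu\big((f'-\nu f')^3\big).$$

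Induction over the quantifiers gives $|F^{(j)}|\le C\lambda^{2j-1}/n$ for $j=1,2,3$.

Replace the entries of $A$ by Gaussian ones, one at a time. At each replacement, expand $F$ to second order about the value zero of that entry. The polynomial terms have equal expectations, and the remainder at $t$ is at most $C\lambda^5n^{-1}\min(t^2,|t|^3)$.

The Gaussian remainders sum to $O(\lambda^5n^{-1/2})$. Also $\ell_n\ge\frac38n^{-1/2}$, because values below $1/(2\sqrt n)$ carry at most a quarter of each variance. Hence

$$|\mathbb EF(A)-\mathbb EF(G)|\le C\lambda^5\ell_n .$$

Finally, $F$ is $C\lambda N$-Lipschitz in $z$ for the norm $\|\cdot\|$. The Efron–Stein inequality in the entries and the Gaussian Poincaré inequality in $z$ give $\operatorname{Var}F\le C\lambda^2/n$; see [4] for both. Together with (4) and Lemma 2,

$$\mathbb E|V_n(A)-\mathbb EV_n(G)|\le C(\lambda^{-\theta}+\lambda^5\ell_n).$$

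Take $\lambda=\ell_n^{-1/6}$. If this is below $2K$, the proposition is trivial. ∎

### 4.2 Proof of Lemma 2

Let $W=A^a$. Its rows are independent, and $\mathbb E\|Wx\|_1\le\|x\|$. Let $s$ be an independent vector of random signs. Symmetrization and contraction [4] give

$$\mathbb E\sup_{\|x\|\le1}\|Wx\|_1\le1+4\,\mathbb E\|W^\top s\|\le5 .$$

Changing one entry by $t$ changes the supremum by at most $|t|/\sqrt n$. Its variance is therefore at most one, by Efron–Stein. Sum over the $2L$ choices of $a$. ∎

## 5 Proof of Theorem 3

With linear growth, a few large neurons can affect all later layers. We treat them separately. Many moderately large neurons can be merged into one, whose weights are nearly Gaussian by the central limit theorem. Conversely, one Gaussian neuron can be split into many non-Gaussian ones.

Below, $W$ stands for $A$ or $G$. The symbol $\omega$ denotes functions that tend to zero at zero and do not depend on $n$.

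**States and costs.** Let $\mathcal E$ be the event that $\max_l\|W^l\|\le3$, that $n^{-1}\sum_\alpha|z_\alpha|^4\le C$, and that the initial scalars are within a suitable $o(1)$ of their limits. Its probability tends to one [25]. Fix $R\ge1$ such that on $\mathcal E$ all runs satisfy $\|g^m\|,|c^m|\le R$.

A *state* is a pair $\sigma=(h,b)$ of $M$ vectors and $M$ scalars obeying these bounds, with $h^1,\dots,h^k\in\mathbb B$. Put $x^m(\sigma)=\phi^m(h^{<m},b^{<m})$ and $y^m(\sigma)=\psi^m(h^{<m},b^{<m})$. Define the residual $r$ by

$$r^2=\sum_{k<m\le M_0}\|h^m-g^m\|^2+\sum_{m\le M_0}|b^m-\mathring c^m|^2+\sum_{m>M_0}\Big(\|h^m-W^{a_m}x^m(\sigma)\|^2+|b^m-\langle1,y^m(\sigma)\rangle|^2\Big).$$

On $\mathcal E$, induction over the lines shows that the run with inputs $h^1,\dots,h^k$ satisfies

$$\max_m\big(\|h^m-g^m\|+|b^m-c^m|\big)\le\lambda_0r+o(1) \tag{5}$$

for a constant $\lambda_0$. Given $\eta\in(0,1)$, take $\lambda\ge\lambda_0^2/(4\eta)$ and define

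$$D(W;\sigma)=(R+1-b^M+\lambda r^2)^{1/2},\qquad D(W;\mathcal X)=\inf_{\sigma\in\mathcal X}D(W;\sigma).$$

The cost $D$ is globally Lipschitz in $(W,z)$, and $C(1+\max_l\|W^l\|)$-Lipschitz in $\sigma$. These constants depend on $\lambda$ but not on $n$. On $\mathcal E$, (5) gives

$$D^2\ge R+1-\Psi-\eta-o(1)\ \text{ for every state},\qquad D^2=R+1-\Psi+o(1)\ \text{ for a run}. \tag{6}$$

**Lemma 3.** *Given $\eta$ and $C_0$, there is $\kappa>0$ with the following property. For any family of at most $e^{\kappa n}$ deterministic $C_0$-Lipschitz functions $f_j$ of $(W,z)$,*

$$\mathbb P\big(\max_j|f_j-\mathbb Ef_j|>\eta\big)\to0 .$$

Let $d_n$ be the expected minimum of $D(G;\sigma)$ over all states. Lemma 3 and (6) imply

$$R+1-\mathring V_n-\eta-o(1)\le d_n^2\le R+1-\mathring V_n+o(1). \tag{7}$$

In particular, $1\le d_n\le\sqrt{2R+1}+o(1)$.

**Mergings.** An *$\varepsilon$-merging* consists of a set $T\subset[n]$ with $|T|\le\varepsilon n$ and a matrix $U=U_T\oplus I_{T^c}$. The columns of $U$ are nonnegative, have disjoint supports, and have Euclidean norm zero or one. Thus $\Pi=U^\top U$ is a coordinate projection.

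Given $K$, let $\mathcal X_U$ be the set of states with $\Pi h=h$ and $|h_\alpha|\le K$ for $\alpha\notin T$. Here $h_\alpha\in\mathbb R^M$ is a row. For such states put $U\sigma=(Uh,b)$.

In the next two lemmas, $\omega$ does not depend on $K$. The $o(1)$ terms are uniform in $U$ for fixed $\varepsilon$ and $K$.

**Lemma 4.** *(a) On $\mathcal E$, every $\sigma\in\mathcal X_U$ satisfies $D(U^\top WU;\sigma)\le D(W;U\sigma)+\omega(\varepsilon)$.*

*(b) If $W=G$, or if each column of $U$ is constant on its support, then*

$$\mathbb ED(W;U\mathcal X_U)\le\mathbb ED(U^\top WU;\mathcal X_U)+\omega(\varepsilon)+o(1).$$

**Lemma 5.** *If all entries of $U_T$ are at most $\delta'$, then*

$$|\mathbb ED(U^\top AU;\mathcal X_U)-\mathbb ED(U^\top GU;\mathcal X_U)|\le\omega(\delta')+o(1),$$

*where $\omega$ does not depend on $\varepsilon$.*

Lemmas 3–5 are proved in Appendix B.

**Upper bound in (i).** Choose a small $\tau$ and a $\tau$-net $\vartheta_1,\dots,\vartheta_J$ of the unit sphere of $\mathbb R^M$. Put $K=R\sqrt{M/\varepsilon}$.

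Take a run of $A$ with all entries at most $\delta\sqrt n$. The set $T=\{\alpha:|g_\alpha|>K\}$ has at most $\varepsilon n$ elements. Split it into groups $T_j$ according to the net point nearest to $g_\alpha/|g_\alpha|$. Put $\mu_j^2=n^{-1}\sum_{\alpha\in T_j}|g_\alpha|^2$.

Discard the groups with $\mu_j\le\tau/\sqrt J$. For each other group, $(|g_\alpha|/(\sqrt n\mu_j))_{\alpha\in T_j}$ is a nonnegative unit vector with entries at most $\delta'=\delta\sqrt{MJ}/\tau$. Approximate it by a point of a fixed $\tau$-net of the set of such vectors. This net needs at most $(3/\tau)^{|T_j|}$ points.

Use the approximating vector as the column of $U$ indexed by $\min T_j$, and set the remaining columns in $T$ to zero. Let $h$ have row $\sqrt n\mu_j\vartheta_j$ at $\min T_j$, vanish elsewhere on $T$, and equal $g$ outside $T$.

Then $\|Uh^m-g^m\|\le C\tau$. After dividing $h$ by $1+C\tau$, the pair $(h,c)$ belongs to $\mathcal X_U$. The number of possible mergings is at most

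$$\sum_{t\le\varepsilon n}\binom nt\big(3(J+1)/\tau\big)^t,$$

which is below $e^{\kappa n}$ for small $\varepsilon$.

Choose $\tau$, then $\delta$, then $\varepsilon$ small enough. Apply Lemmas 4(a), 3, 5 and 4(b), in this order. With probability tending to one, every run under consideration satisfies

$$\begin{aligned}D(A;(g,c))&\ge D(U^\top AU;\mathcal X_U)-\eta\ \ge\ \mathbb ED(U^\top AU;\mathcal X_U)-2\eta\\&\ge\mathbb ED(U^\top GU;\mathcal X_U)-3\eta\ \ge\ d_n-4\eta .\end{aligned}$$

The expectations are taken with $U$ held fixed. By (6) and (7), $V_n^\delta(A)\le\mathring V_n+C_R\eta$, where $C_R$ depends only on $R$.

**Lower bound in (i).** Fix any $\delta>0$. Take $\lambda$ large enough that also $\lambda_0(\sqrt{2R+1}+7)/\sqrt\lambda\le\delta/3$. Choose an integer $q$ such that $R/\sqrt q\le\delta/3$ and $\omega(q^{-1/2})<\eta$ in Lemma 5. Then take $\varepsilon$ small and put $K=R\sqrt{qM/\varepsilon}$.

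By (6) and (7), an optimal run of $G$ has cost at most $d_n+\eta$ with probability tending to one. Its set $T_1=\{\alpha:|g_\alpha|>K\}$ has at most $\varepsilon n/q$ elements. Form $T$ by adding the $(q-1)|T_1|$ other indices with the smallest rows. Setting those added rows to zero moves the run by at most $C\sqrt\varepsilon$.

Partition $T$ by a fixed rule into groups of size $q$, one for each $\alpha\in T_1$. Let column $\alpha$ of $U$ equal $q^{-1/2}$ on its group. Let the columns in $T\setminus T_1$ vanish.

The projection $\Pi$ is itself a merging, and $(\Pi g,c)\in\mathcal X_\Pi=\mathcal X_U$. Lemma 4(a) therefore gives $D(\Pi G\Pi;\mathcal X_U)\le d_n+2\eta$.

There are at most $e^{\kappa n}$ pairs $(T_1,T)$. For each fixed pair, $\Pi G\Pi$ has the same law as $U^\top GU$. By Lemma 3, for large $n$ some deterministic $U$ in this family satisfies

$$\mathbb ED(U^\top GU;\mathcal X_U)\le d_n+3\eta .$$

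Lemmas 5, 4(b) and 3 now give $D(A;U\mathcal X_U)<d_n+6\eta$ with probability tending to one.

Take a state in $U\mathcal X_U$ with cost below this bound. Its vector entries are at most $\max(K,\delta\sqrt n/3)$, and $\lambda_0r\le\delta/3$. By (5) and $\|u\|_\infty\le\sqrt n\|u\|$, its run has entries at most $\delta\sqrt n$. By (6) and (7), its output is at least $\mathring V_n-C_R\eta$. Since $\eta$ was arbitrary, (i) and (ii) follow.

**Proof of (iii).** Let $Z$ be standard normal. The law of $\xi$ differs from that of $sZ$ for every $s\in[0,1]$. By compactness, there are bounded Lipschitz $f_1,\dots,f_p$ and $\Delta>0$ such that $\mathbb Ef_i(\xi)=0$ and $\max_i|\mathbb Ef_i(sZ)|\ge\Delta$ for all such $s$. Consider

$$\Psi=-\max_i|\langle1,f_i(Av)\rangle|-\Lambda\langle1,\min(|v|,1)\rangle,\qquad v\in\mathbb B .$$

The scalars here are bounded, so the last nonlinearity can be taken bounded. The input $v=\sqrt n\,e_1$ shows that $V_n(A)\to0$ in probability.

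For $G$, an input with $\Psi\ge-\Delta$ has $\langle1,\min(|v|,1)\rangle\le\varepsilon:=\Delta/\Lambda$. It is thus within $\sqrt\varepsilon$ of a vector in $\mathbb B$ with at most $\varepsilon n$ nonzero entries. Such vectors have a $\sqrt\varepsilon$-net of size $e^{\omega(\varepsilon)n}$.

For fixed $u$, the entries of $Gu$ are iid $\mathcal N(0,\|u\|^2)$. Apply Hoeffding's inequality and a union bound over the net, and use $\|G\|\le3$. For large $\Lambda$, this gives $V_n(G)\le-\Delta/2$ with probability tending to one. ∎

## 6 Related works

The closest result is [11], whose interpolation argument builds on Chen and Lam [9]. Universality of message passing and first-order methods is also proved in [3, 21, 12], and under a fourth-moment condition by Dwivedi and Kim [10]. Rates and fluctuations for Gaussian programs appear in [1, 22]. These works study the trajectory of a prescribed algorithm.

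Universality of optimal values and free energies is known for spin glasses [5, 7], regression [20], restricted singular values [18], empirical risk minimization [16] and the perceptron [17]. Han and Shen [13] treat bilinear max-min problems. In these problems the matrix enters through a bilinear form or one layer of products. To our knowledge, Theorem 2 is the first such result for arbitrary compositions with shared and transposed weights.

Several ingredients come from earlier work. Soft maxima with Lindeberg replacement are used in [5, 7, 13]. Treating layers as constraints goes back to [15, 6]. For the $\ell^\infty\to\ell^2$ norm of heavy-tailed matrices, see [19]. Oymak and Tropp [18] also divide a problem according to the positions of its large coordinates, and our Lemma 5 adapts the replacement for quadratic energies in [20, 18]. Neuron splitting is familiar from [8]. Corollary 2 is in the spirit of action convergence [2].

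## 7 Limitations of our results

We do not prove that $\mathring V_n$ converges, or give a formula for it, when $k\ge1$. That question includes ground states of general nonconvex spin glasses. Under the hypotheses of Theorem 2, a limit exists exactly when it exists for Gaussian weights, and the two limits agree.

Our convergence is in probability, and the exponent in Proposition 1 is not optimized. Tameness of polynomially growing passive lines is deduced from Theorem 1, so we do not give an independent proof of that theorem. Theorem 3 does not cover alternating quantifiers.

## 8 Conclusions

The non-Gaussian Master theorem extends to inputs optimized against the weights whenever the nonlinearities grow sublinearly. At linear growth, the Gaussian worst case is a universal lower bound. Exceeding it requires a neuron of order $\sqrt n$.

## A Proof of Lemma 1

Part (a) is immediate.

In (b), the quantities $\sup_v\|g^j\|$ and $\sup_v|c^j|$ are tight for $j<m$. Fix a bounded set of scalars and $\eta>0$. For large $K$, continuity and the growth assumptions give

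$$|\phi^m|1_{|\phi^m|>K}\le\eta|g|,\qquad|\psi^m|1_{|\psi^m|>K}\le\eta|g|^2 .$$

Averaging over the coordinates proves tameness.

In (c), let $p$ be the vector of values of the dominating polynomial. Theorem 1 shows that $\langle1,p^4\rangle$ is tight. Uniformly in $v$,

$$\|x^m1_{|x^m|>K}\|^2\le K^{-2}\langle1,p^4\rangle,\qquad\|y^m1_{|y^m|>K}\|_1\le K^{-3}\langle1,p^4\rangle .\qquad∎$$

## B Proofs of Lemmas 3–5

We use two norm estimates. First, Latała's theorem [14] implies that a $p\times p$ matrix with independent centered entries and $\mathbb EX_{\alpha\gamma}^4\le s^4/n^2$ satisfies

$$\mathbb E\|X\|\le Cs\sqrt{p/n}. \tag{8}$$

Second, suppose $X$ is $n\times n$ and $\sqrt nX$ has iid entries from a fixed centered law with variance $s^2$ and finite fourth moment. Then $\|X\|\to2s$ in probability [25].

Write $\xi$ as a function of a standard normal $Z$. For any $s>0$ there is a Lipschitz $\chi$ such that $\chi(Z)$ has mean zero and variance one, and $\|\xi-\chi(Z)\|_{L^4}\le s$. Applying this coupling to every entry gives matrices $B$ with

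$$\mathbb E\|A^l-B^l\|\le Cs,\qquad\mathbb P(\|A^l-B^l\|>3s)\to0. \tag{9}$$

### B.1 Proof of Lemma 3

By (9), for small $s$ we may replace $A$ by $B$ at a cost $\eta/2$, simultaneously for all $j$. Each $f_j(B,z)$ is an $O(n^{-1/2})$-Lipschitz function of independent standard normals. Gaussian concentration bounds the probability of a deviation $\eta/2$ by $2e^{-c_1n}$. Take $\kappa<c_1$. For $G$ no replacement is needed. ∎

### B.2 Proof of Lemma 4

Each row of $U$ has at most one nonzero entry, and $\Pi h=h$. Homogeneity therefore gives

$$\phi_\infty(Uh,b)=U\phi_\infty(h,b),\qquad\sum_{\alpha\in T}\psi_\infty((Uh)_\alpha,b)=\sum_{\alpha\in T}\psi_\infty(h_\alpha,b).$$

For every $s>0$ we have $|\phi-\phi_\infty|\le s|g|+C_s$ and $|\psi-\psi_\infty|\le s|g|^2+C_s$. Since $U$ is the identity outside $T$,

$$\|x^m(U\sigma)-Ux^m(\sigma)\|+|\langle1,y^m(U\sigma)-y^m(\sigma)\rangle|\le\omega(\varepsilon).$$

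The residual of a Gaussian initial vector changes by at most $2\|1_Tg^m\|\le2\varepsilon^{1/4}\langle1,(g^m)^4\rangle^{1/4}$.

Put $\hat W=U^\top WU$. For any $x$ there is an orthogonal decomposition

$$Uh^m-W^aUx=U(h^m-\hat W^ax)-(I-UU^\top)W^aUx .$$

The first term has norm $\|h^m-\hat W^ax\|$. Set $Y=1+\max_l\|W^l\|+(n^{-1}\sum_\alpha|z_\alpha|^4)^{1/4}$, which has bounded mean. We obtain

$$-\omega(\varepsilon)Y\le D(W;U\sigma)-D(\hat W;\sigma)\le\omega(\varepsilon)Y+\sqrt\lambda\sum_{m>M_0}\|(I-UU^\top)W^{a_m}Ux^m(\sigma)\| .$$

The left inequality proves (a).

For (b), choose a near-minimizer $\sigma$ of $D(\hat W;\cdot)$ from a countable dense subset of $\mathcal X_U$, measurably in $(\hat W,z)$. Fix $m$, and write $x=x^m(\sigma)$ and $a=a_m$. The projection $I-UU^\top$ is supported on $T$. The contribution of $1_Tx$ is thus at most $C\|1_TW^a1_T\|$, which has mean $O(\sqrt\varepsilon)$ by (8).

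The remaining contribution is $\sum_{\gamma\notin T}x_\gamma\zeta_\gamma$, where $\zeta_\gamma=(I-UU^\top)W^ae_\gamma$. The entries of $\hat W$ are linear functions of disjoint blocks of entries of $W$. Hence the $\zeta_\gamma$ are conditionally independent given $(\hat W,z)$.

They are also conditionally centered. For $G$ this follows from independence of orthogonal Gaussian projections. For constant columns it follows because iid variables have equal conditional means given their sum.

Finally, $|\zeta_\gamma|^2\le\sum_{\alpha\in T}(W^a_{\alpha\gamma})^2$, and this sum has mean at most $\varepsilon$ and variance $O(1/n)$. Since $\|x\|\le C$ and $|x_\gamma|\le C_K$ outside $T$,

$$\mathbb E\Big\|\sum_{\gamma\notin T}x_\gamma\zeta_\gamma\Big\|^2=\frac1n\sum_{\gamma\notin T}\mathbb E\big[x_\gamma^2|\zeta_\gamma|^2\big]\le C\varepsilon+O_K(n^{-1/2}).$$

This proves (b). ∎

### B.3 Proof of Lemma 5

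**Entries meeting $T$.** The entries of $U^\top AU$ are independent. Each entry with an index in $T$ either vanishes identically or has the law of $n^{-1/2}\sum_iu_i\xi_i$, where $\sum_iu_i^2=1$ and $\max_i|u_i|\le\delta'$.

As $\delta'\to0$, these sums converge weakly to $Z$, uniformly in $u$. Their fourth moments $3+(\mathbb E\xi^4-3)\sum_iu_i^4$ converge to $3$. They can therefore be coupled with $Z$ at $L^4$ distance $\omega(\delta')$. By (8), replacing all these entries by Gaussians costs $\omega(\delta')$.

**Entries outside $T$.** We replace the entries in $T^c\times T^c$ by those of $B$. We also replace $\mathcal X_U$ by a net of at most $e^{Cn}$ of its points. Both errors can be made arbitrarily small. From now on, constants may depend on these choices, on $K$ and $\lambda$, and on a parameter $\beta>0$.

Combine the current matrices into the symmetric matrix

$$\mathbf W=\bigoplus_l\begin{pmatrix}0&W^l\\(W^l)^\top&0\end{pmatrix}.$$

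Encode a state by two matrices $X,H$ with $2Ln$ rows. Column $m$ of $X$ holds $x^m(\sigma)$ in the block on which $\mathbf W$ acts as $W^{a_m}$. Column $m$ of $H$ holds $h^m$ in the partner block. All other entries are zero. If $\rho_\alpha$ are the rows of $\mathbf WX-H$, then

$$nD^2=f(\sigma,z)+\lambda\sum_\alpha|\rho_\alpha|^2,$$

where $f$ does not involve the matrices.

The Frobenius norms of $X$ and $H$ are at most $C\sqrt n$. Call an index *ordinary* if it corresponds to a coordinate outside $T$. The rows of $X$ and $H$ at ordinary indices are bounded by $C$.

Put $F=\log\sum_\sigma e^{-\beta nD^2}$, and let $\nu$ be the corresponding Gibbs measure.

**A moment bound.** Suppose the entries of $\mathbf W$ above the diagonal are independent, centered and sub-Gaussian with variance proxy $C/n$. We claim that for ordinary $\alpha$ and large $n$,

$$\mathbb E\,\nu(|\rho_\alpha|^6)\le C. \tag{10}$$

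Let $\mathbf W'$ be $\mathbf W$ with row and column $\alpha$ set to zero. Let $\rho'_\gamma$ be the rows of $\mathbf W'X-H$. Then

$$\sum_\gamma|\rho_\gamma|^2=\sum_{\gamma\ne\alpha}|\rho'_\gamma|^2+|\rho_\alpha|^2+S,\qquad S=2\sum_\gamma\mathbf W_{\alpha\gamma}X_\alpha\cdot\rho'_\gamma+|X_\alpha|^2\sum_\gamma\mathbf W_{\alpha\gamma}^2 .$$

Let $\nu'$ be the Gibbs measure with $|\rho_\alpha|^2+S$ omitted. It is independent of row $\alpha$. Put $t=\beta\lambda$.

Tilting a measure by $e^{-t|\rho_\alpha|^2}$ can only decrease the mean of $|\rho_\alpha|^6$. Combining this with the inequalities of Jensen and Hölder gives

$$\nu(|\rho_\alpha|^6)\le\frac{\nu'(|\rho_\alpha|^6e^{-tS})}{\nu'(e^{-tS})}\le\nu'(|\rho_\alpha|^6e^{-tS})\,\nu'(e^{tS})\le\nu'\big(|\rho_\alpha|^{18}+e^{-3tS}+e^{3tS}\big).$$

Fix $\mathbf W'$, $z$ and a state, and average over row $\alpha$. The vector $\rho_\alpha$ has bounded mean and bounded variance proxy. The linear part of $S$ is centered, with variance proxy at most $C(1+\|\mathbf W'\|^2)$. Its quadratic part is at most $C\|\mathbf W\|^2$.

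By Cauchy–Schwarz, the expectation of the right side is thus at most $C\,\mathbb Ee^{C\|\mathbf W\|^2}$. This is bounded for large $n$, because $\mathbb P(\|\mathbf W\|>C+u)\le4e^{-c_1nu^2}$ for all $u>0$ [26, Section 4.4]. This proves (10).

**Replacement.** Consider an entry $w$ joining two ordinary indices $\alpha,\gamma$. The energy $nD^2$ is quadratic in $w$. Its first derivative is at most $C(|\rho_\alpha|+|\rho_\gamma|)$, and its second derivative is bounded. Hence

$$|F'''|\le C\big(1+\nu(|\rho_\alpha|^3+|\rho_\gamma|^3)\big).$$

Replace these entries by Gaussians, one at a time. The Taylor terms at $w=0$ of order at most two have matching expectations. The remainder is

$$\tfrac12w^3\int_0^1(1-s)^2F'''(sw)\,ds .$$

The matrix with entry $sw$ still satisfies the hypothesis of (10). By Cauchy–Schwarz, the remainder has expected absolute value $O(n^{-3/2})$. The total change in $\mathbb EF$ is therefore $O(\sqrt n)$.

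We have $|F/(\beta n)+\min_\sigma D^2|\le C'/\beta$, where $C'$ does not depend on $\beta$. Let $n\to\infty$ and then $\beta\to\infty$. The difference between the two values of $\mathbb E\min_\sigma D^2$ tends to zero.

In both models $\min_\sigma D$ is at least one and has variance $O(1/n)$, by the Gaussian Poincaré inequality. So the difference between the two values of $\mathbb E\min_\sigma D$ also tends to zero. All bounds are uniform in $U$. Sending the errors from $B$ and from the net to zero completes the proof. ∎
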